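# The Ratchet Effect in Offline Reinforcement Learning: Never Degrading Costs Exactly a Factor of $1+e$

Claude

*Autonomous unpublished manuscript*

## Abstract

We study offline reinforcement learning (RL) on a growing log, where every deployed policy must be at least as good as the one it replaces. Relative pessimism, as used in ARMOR (Bhardwaj et al., 2023), makes one replacement safe for an arbitrary reference policy. We show that repeating it can trap the learner forever, even when the data cover an optimal policy. The obstacle is fundamental: on a three-state problem, every learner that never degrades and is consistent must, in every round, play an action it knows to be dominated.

We then give an algorithm that withholds part of the improvement it can certify and spends this reserve to leave old policies. It never degrades, for any reference policy and any data coverage, and it retains ARMOR's single-policy concentrability rate at all sample sizes simultaneously. Its regret to each comparator is at most $1+e$ times the width of that comparator's confidence interval. We prove that $1+e$ is optimal, whereas the optimal constant without the requirement is $1$.

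## 1 Introduction

Offline RL learns a policy from a log of past decisions. A log rarely shows what every action would have done, so modern methods act pessimistically where data are missing. This lets them compete with any policy that the log covers (Jin et al., 2021; Xie et al., 2021; Uehara and Sun, 2022).

A system that is already running needs a second guarantee: the new policy should not be worse than the current one. ARMOR (Bhardwaj et al., 2023) provides it by maximizing the worst-case gain over a reference policy. This property is called robust policy improvement (RPI), and it holds even when the log does not cover the reference. Bhardwaj et al. also show that ARMOR's output is a *fixed point*: it cannot be robustly improved on the same data.

However, logs grow and systems are retrained, so today's output becomes tomorrow's reference. A policy chosen for its good worst case may also have a very good best case. If the log never rules that case out, then leaving the policy is never safe. This raises the following question.

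> *Can a learner have RPI with respect to all of its own earlier policies and still compete with the best covered policy? At what price?*

In supervised learning the answer is yes, at essentially no cost in rate: one keeps the old predictor until a test certifies the new one (Mhammedi, 2021). Under partial coverage the answer is different, and we determine it.

- **An algorithm.** Pessimism with A Withheld Lead (PAWL) never degrades, and its regret to any comparator is at most $1+e$ confidence widths (Theorem 1). For finite model classes it attains ARMOR's rate uniformly over time (Theorem 2).
- **A matching lower bound.** No learner that never degrades achieves a constant below $1+e$. Without the requirement, the optimal constant is $1$ (Theorem 3).
- **Holding back is necessary.** There are problems on which a learner that never degrades and is consistent must avoid fixed points altogether. It can be forced to have regret $\Omega(n^{-1/2})$ on one fixed instance, where an unconstrained consistent learner has zero regret (Theorem 4).

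Related work is discussed in Appendix C.

## 2 Preliminaries

**Markov Decision Process.** A model $M$ has transitions $P_M$, mean rewards $R_M$ and discount factor $\gamma\in[0,1)$. Rewards lie in $[0,1]$ and values lie in $[0,V_{\max}]$, with $V_{\max}\ge1$. We write $J_M(\pi)$ for the expected discounted return from a fixed initial distribution. The true model $M^\star$ belongs to a known class $\mathcal M$. We set $J=J_{M^\star}$, and $d^\pi$ is the normalized discounted occupancy of $\pi$ in $M^\star$.

**Offline RL on a Growing Log.** In round $n$ the learner receives one more i.i.d. tuple $(s,a,r,s')$. The pair $(s,a)$ is drawn from the occupancy $\mu$ of a behavior policy, and $(r,s')$ follows $M^\star$. An *instance* is a true model together with a behavior policy.

The learner has a policy class $\Pi$ and starts from a reference policy $\pi_0=\pi_{\rm ref}\in\Pi$. After round $n$ it deploys a policy $\pi_n$. This may be a finite mixture of policies in $\Pi$, with one component drawn at the start of each episode. Returns are linear in the mixture weights.

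We use ARMOR's loss and version space:
$$
\mathcal E_n(M)=\sum_{i=1}^n\Big[-\log P_M(s_i'\mid s_i,a_i)+\frac{(R_M(s_i,a_i)-r_i)^2}{V_{\max}^2}\Big],
$$
$$
\mathcal M_n=\Big\{M\in\mathcal M:\ \mathcal E_n(M)-\min_{M'\in\mathcal M}\mathcal E_n(M')\le\alpha\Big\}.\tag{1}
$$
Let $\Delta_M(\pi)=J_M(\pi)-J_M(\pi_{\rm ref})$. The *certified gain* and the *width* of $\pi$ are
$$
L_n(\pi)=\inf_{M\in\mathcal M_n}\Delta_M(\pi),\qquad W_n(\pi)=\sup_{M\in\mathcal M_n}\Delta_M(\pi)-L_n(\pi).
$$
ARMOR outputs $\hat\pi_n\in\arg\max_{\pi\in\Pi}L_n(\pi)$. If $M^\star\in\mathcal M_n$, then $\Delta_{M^\star}(\hat\pi_n)\ge L_n(\pi)\ge\Delta_{M^\star}(\pi)-W_n(\pi)$, so
$$
J(\pi)-J(\hat\pi_n)\le W_n(\pi)\qquad\text{for all }\pi\in\Pi.\tag{2}
$$

**Monotone Policy Improvement.** A learner is *$\delta$-monotone* on a family of instances if, on each of them, with probability at least $1-\delta$,
$$
J(\pi_0)\le J(\pi_1)\le J(\pi_2)\le\cdots.
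$$
This is a requirement on the realized sequence of policies.

## 3 Pessimism with A Withheld Lead (PAWL)

PAWL discounts the certified gain of a policy by its unresolved upside. Its score is
$$
S_n(\pi)=\begin{cases}L_n(\pi)\,\exp\!\big(-e\,W_n(\pi)/L_n(\pi)\big)&\text{if }L_n(\pi)>0,\\[2pt]0&\text{otherwise.}\end{cases}
$$
Since $e^{-x}\ge1-x$, in both cases
$$
S_n(\pi)\ge L_n(\pi)-e\,W_n(\pi).\tag{3}
$$
We assume the maximum score is attained; Section 4 removes this assumption.

The algorithm tracks the record score $T$ and a list of the policies that set a record. Entry $j$ is the policy $\sigma_j$ added in round $j$. It carries the numbers
$$
L_j=L_j(\sigma_j),\qquad W_j=W_j(\sigma_j),\qquad t_j=\log S_j(\sigma_j),\qquad b_j=\log L_j,
$$
which are never updated, and a share $w_j\ge0$. Note that $b_j-t_j=eW_j/L_j$.

It helps to read $t=\log T$ as a clock. Entry $j$ arrives at time $t_j$ and must be gone by its deadline $b_j$, when the record reaches its certified gain. Removing it forfeits its upside, and only the advance of the clock can pay for that. To schedule removals, define
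$$
F_b(u)=\sum_{j:\ t_j\le u,\ b_j\le b}w_j,\qquad \Phi_b(w,t)=\int_{-\infty}^{t}\big(e^{F_b(u)}-1\big)\,du.
$$
We call $w$ *admissible at $t$* if $\Phi_b(w,t)\le b-t$ for every $b\ge t$.

> **Algorithm 1 (PAWL).** Start with $T=0$, an empty list and $\pi_0=\pi_{\rm ref}$. In round $n$:
>
> 1. Choose $\sigma_n\in\arg\max_{\pi\in\Pi}S_n(\pi)$. If $S_n(\sigma_n)\le T$, set $\pi_n=\pi_{n-1}$ and end the round.
> 2. Set $T\leftarrow S_n(\sigma_n)$ and $t\leftarrow\log T$.
> 3. *Release.* Go through $b\in\{t\}\cup\{b_j:b_j>t\}$ in increasing order. While $\Phi_b(w,t)>b-t$, take the oldest entry $j$ with $b_j\le b$ and $w_j>0$, and lower $w_j$ until $w_j=0$ or $\Phi_b(w,t)=b-t$.
> 4. Append entry $n$ with share $w_n=1-\sum_{j<n}w_j$.
> 5. Let $\pi_n$ play each $\sigma_j$ with probability $w_jT/L_j$, and $\pi_{\rm ref}$ with the remaining probability.

The probability left on $\pi_{\rm ref}$ is the reserve.

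### 3.1 An Illustrative Toy Example

Consider a one-step problem with three actions and deterministic rewards. The reference action pays $0$, action $A$ pays $1/2$ or $1$, and action $B$ pays $0$ or $0.9$. This gives four models. In truth $A$ pays $1/2$ and $B$ pays $0.9$. The behavior policy is uniform over the reference action and $B$, so the optimal policy is covered.

For $\alpha\ge1$, all four models survive the first sample, and ARMOR deploys $A$. Eventually the version space identifies the reward of $B$. It never identifies the reward of $A$. There are now two natural ways to rerun ARMOR.

- *Keep the original reference.* ARMOR moves to $B$. In the model where $A$ pays $1$, which generates the same log, its return falls from $1$ to $0.9$.
- *Use the deployed policy as the reference.* Every departure from $A$ loses in that model. ARMOR therefore keeps $A$ and has regret $0.4$ forever.

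PAWL first plays $A$ with probability $e^{-e}\approx0.066$ and the reference action otherwise. Once $B$ is identified, it moves to $B$. Its return increases under both possible rewards of $A$.

A reserve alone would not suffice in general. Suppose exactly known policies with slowly rising returns keep arriving. A learner that keeps pace only by raising the probability of $A$ uses up its reserve and is trapped again. The release step prevents this by leaving $A$ gradually.

### 3.2 Theoretical Analysis

The first result is deterministic and does not depend on how the version spaces are built.

**Theorem 1 (Monotone improvement).** *Run PAWL with any reference policy and any nonempty version spaces $\mathcal M_1,\mathcal M_2,\dots$. Each $\pi_n$ is a valid mixture. For every $n$ and every $M\in\mathcal M_1\cap\dots\cap\mathcal M_n$:*

1. $J_M(\pi_n)\ge J_M(\pi_{n-1})$;
2. $J_M(\pi_n)-J_M(\pi_{\rm ref})\ge\max_{\pi\in\Pi}S_n(\pi)$;
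3. $J_M(\pi)-J_M(\pi_n)\le(1+e)\,W_n(\pi)$ *for every* $\pi\in\Pi$.

By part 2, PAWL strictly improves on the reference whenever ARMOR certifies a strict improvement. Part 3 involves only the current width of the comparator. The widths of previously deployed policies do not appear, and they need not tend to zero.

To obtain a rate, put
$$
\mathrm{err}_M(s,a)=\mathrm{TV}\big(P_M(\cdot\mid s,a),P_{M^\star}(\cdot\mid s,a)\big)^2+\frac{(R_M(s,a)-R_{M^\star}(s,a))^2}{V_{\max}^2}.
$$
The concentrability coefficient of Bhardwaj et al. (2023) is $C(\pi)=\sup_{M\in\mathcal M}\mathbb E_{d^\pi}[\mathrm{err}_M]/\mathbb E_\mu[\mathrm{err}_M]$, with $0/0=0$. It is at most $\|d^\pi/\mu\|_\infty$.

**Theorem 2 (Absolute performance).** *Let $\mathcal M$ be finite, and run PAWL with (1) and any $\alpha\ge4\log(|\mathcal M|/\delta)$. With probability at least $1-\delta$, the sequence $J(\pi_0),J(\pi_1),\dots$ is nondecreasing, and for all $n\ge1$ and $\pi\in\Pi$,*
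$$
J(\pi)-J(\pi_n)\le22\Big(\sqrt{C(\pi)}+\sqrt{C(\pi_{\rm ref})}\Big)\frac{V_{\max}}{1-\gamma}\sqrt{\frac{\alpha}{n}}.
$$

At the smallest allowed $\alpha$, this is the rate that ARMOR attains for a single sample size. As with RPI, monotonicity holds for every larger $\alpha$ and requires no coverage.

The constant in Theorem 1 is $1+e$, against $1$ in (2). Both are optimal.

**Theorem 3 (The price of never degrading).** *For every $c<1+e$ there are a finite model class, a known behavior policy, a reference policy and a $\delta>0$ such that the following holds for every $\alpha\ge0$ in (1), with $\Pi$ the class of all Markov policies. No learner, even a randomized one, satisfies in every model with probability at least $1-\delta$ both*
$$
J(\pi_n)\ge J(\pi_{n-1})\ \text{ for all }n,\qquad\text{and}\qquad J(\pi)-J(\pi_n)\le c\,W_n(\pi)\ \text{ for all }n,\pi.\tag{4}
$$
*For $c<1$ the same statement holds with the first requirement removed.*

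The proofs of Theorems 1–3 are in Appendix A.

## 4 Practical Implementation

PAWL can wrap any learner that reports confidence intervals. Suppose round $n$ supplies a candidate $\sigma_n$ and an interval $[L_n,L_n+W_n]$ containing its true gain. The proof of Theorem 1 then gives monotonicity, and a gain of at least the largest score supplied so far. In particular, maximizing the score only to within $\xi$ adds $\xi$ to the regret and leaves monotonicity exact.

The release step has a closed form. Lowering the selected $w_j$ by $x$ multiplies $\Phi_b(w,t)+t-t_j$ by $e^{-x}$, so the required decrement is
$$
\min\Big\{w_j,\ \log\frac{\Phi_b(w,t)+t-t_j}{b-t_j}\Big\}.
$$
With $m$ entries, a release takes $O(m^2)$ arithmetic operations. Updating only when $n$ is a power of two keeps $m\le1+\log_2n$ and costs a factor $\sqrt2$ in Theorem 2.

## 5 Discussion

PAWL deploys policies that ARMOR could improve at once, which may look wasteful.

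> *Must a safe learner deploy a policy that it knows how to improve?*

Recall that $\pi$ is a fixed point of relative pessimism if no policy has a positive worst-case gain over $\pi$ on the version space. Call a learner *consistent* on a family if $J(\pi_n)\to\max_\pi J(\pi)$ in probability on every instance where $\pi_{\rm ref}$ and some optimal policy have $C\le3$. No rate is required.

**Theorem 4 (Holding back is necessary).** *There are two families of instances with the following properties. In each, the reference takes an initial action $0$ that is worse than both other initial actions by at least $1/8$ in every model. Each family contains a fixed instance $I_0$ on which both other actions are optimal. Every $\delta$-monotone consistent learner behaves as follows on $I_0$, for every $N\ge4\log(1/\delta)$.*

*(a) The first family is tabular, with three states and any $\gamma\in(0,1)$. With probability at least $1-4\delta$, every policy $\pi_1,\pi_2,\dots$ plays action $0$ with positive probability. With probability at least $1-4\sqrt\delta$,*
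$$
\max_\pi J(\pi)-J(\pi_N)\ge\frac{\gamma\log(1/\delta)}{32N}.
$$

*(b) The second family consists of three-armed bandits whose behavior policy is the reference policy. With probability at least $1-2\delta^{1/4}$,*
$$
\max_\pi J(\pi)-J(\pi_N)\ge\frac1{72}\sqrt{\frac{\log(1/\delta)}{N}}.
$$

*Each family also has a consistent learner that never plays action $0$, and so has zero regret on $I_0$.*

The proof is in Appendix B.

**Unimprovable policies must be avoided.** A policy that plays action $0$ is not a fixed point for any version space, since moving that probability to action $1$ gains in every model. So in (a), with probability at least $1-4\delta$, the learner never deploys a fixed point. This excludes every example in the fixed-point corollary of Bhardwaj et al. (2023): absolute pessimism, relative pessimism, minimax regret, and the optimal policy of any plausible model.

**Testing before switching is not enough.** Suppose each deployed policy is either the reference or a policy that avoids action $0$. Consistency on $I_0$ forces the learner to leave the reference with probability tending to one, which contradicts (a) when $\delta<1/4$. This rules out every test-and-switch wrapper around a base learner that avoids dominated actions. It also rules out learners that deploy only deterministic policies.

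**Restricting to covered policies is not enough.** On $I_0$, both optimal actions are covered. But no finite log excludes a rare transition into an uncovered region. The reserve insures against discovering one later.

## 6 Conclusion

Robust policy improvement can be sustained over an unbounded sequence of deployments. Doing so requires a reserve, and it multiplies the optimal width guarantee by exactly $1+e$.

There are some **limitations**. PAWL deploys episode-level mixtures, which need not be Markov, and we do not know whether Markov policies achieve the same constant. The lower bounds concern a fixed behavior policy, and the failure probability in Theorem 3 depends on $c$. Maximizing the score requires optimization over a version space, as ARMOR does. We have not evaluated the algorithm empirically.

## A Proofs for Section 3

### A.1 Technical Tools

We use the standard simulation lemma (see Bhardwaj et al., 2023, Appendix A.1):
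$$
|J_M(\pi)-J(\pi)|\le\frac{1}{1-\gamma}\,\mathbb E_{d^\pi}\Big[V_{\max}\,\mathrm{TV}(P_M,P_{M^\star})+|R_M-R_{M^\star}|\Big].
$$
By Cauchy–Schwarz, when $C(\pi)<\infty$,
$$
|J_M(\pi)-J(\pi)|\le\frac{V_{\max}}{1-\gamma}\sqrt{2\,C(\pi)\,\varepsilon_M},\qquad \varepsilon_M:=\mathbb E_\mu[\mathrm{err}_M].\tag{5}
$$
We also use Ville's inequality: a nonnegative supermartingale started at $1$ ever reaches $1/\delta$ with probability at most $\delta$.

### A.2 Guarantees about the Release Step

The next lemma is the core of the upper bound. It shows that the advance of the clock pays for restoring all the admissibility constraints at once.

**Lemma 5.** *Consider finitely many entries with distinct arrival times $t_j\le t$, deadlines $b_j\ge t_j$, and shares $w_j\ge0$ with $\sum_jw_j\le1$. Suppose $w$ is admissible at $t$. The release step at a time $t'>t$ returns shares $0\le w'\le w$ that are admissible at $t'$ and satisfy*
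$$
\sum_j(w_j-w_j')(b_j-t_j)\le e\,(t'-t).\tag{6}
$$
*Moreover, $w_j'=0$ whenever $b_j\le t'$.*

*Proof.* Call the processing of one value $b$ a stage. If $\Phi_b>b-t'\ge0$, then some entry with $b_j\le b$ has a positive share, so the step is well defined. Each decrement either zeroes a share or ends the stage, so the procedure terminates.

Each $\Phi_b$ is nondecreasing in every share. Hence a constraint that holds at the end of its stage continues to hold. For an arbitrary $b\ge t'$, let $\bar b$ be the largest processed value with $\bar b\le b$. Then
$$
\Phi_b(w',t')=\Phi_{\bar b}(w',t')\le\bar b-t'\le b-t',
$$
so $w'$ is admissible at $t'$. In particular $\Phi_{t'}(w',t')=0$. Since every $t_j<t'$, this gives the last claim.

If no share is lowered, (6) is trivial. Otherwise let $b^\ast$ be the last stage in which a share is lowered. That stage stops at equality, so
$$
\Phi_{b^\ast}(w',t')=b^\ast-t'.
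$$
Before the release, admissibility at $t$ and $F_{b^\ast}\le1$ give
$$
\Phi_{b^\ast}(w,t')\le\Phi_{b^\ast}(w,t)+(e-1)(t'-t)\le b^\ast-t'+e\,(t'-t).
$$
Thus $\Phi_{b^\ast}(\cdot,t')$ falls by at most $e(t'-t)$ over the whole procedure.

Now consider any moment at which $w_j$ is being lowered, in a stage $b\le b^\ast$. At the current shares we have $b_j\le b$ and $\Phi_b\ge b-t'$. Also $F_b=0$ on $(-\infty,t_j)$, because $j$ is the oldest remaining entry with deadline at most $b$. Since $F_{b^\ast}\ge F_b$,
$$
\frac{\partial\Phi_{b^\ast}}{\partial w_j}=\int_{t_j}^{t'}e^{F_{b^\ast}(u)}du\ \ge\int_{t_j}^{t'}e^{F_b(u)}du=(t'-t_j)+\Phi_b\ \ge\ b-t_j\ \ge\ b_j-t_j.
$$
Integrating along the procedure shows that $\Phi_{b^\ast}(\cdot,t')$ falls by at least $\sum_j(w_j-w'_j)(b_j-t_j)$. This proves (6). ∎

### A.3 Guarantees about the Version Space

The following is a time-uniform version of the usual likelihood argument (Zhang, 2006; Agarwal et al., 2020).

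**Lemma 6.** *Let $\alpha\ge4\log(|\mathcal M|/\delta)$. With probability at least $1-\delta$, for all $n\ge1$ we have $M^\star\in\mathcal M_n$, and $\varepsilon_M\le4\alpha/n$ for every $M\in\mathcal M_n$.*

*Proof.* Fix $M$. Write the one-sample loss of $M$ minus that of $M^\star$ as $Z=Z_P+Z_R$, its transition and reward parts. Condition on $(s,a)$. By Le Cam's inequality,
$$
\mathbb E[e^{-Z_P/2}\mid s,a]=\int\sqrt{P_MP_{M^\star}}\le\sqrt{1-\mathrm{TV}^2}\le1-\mathrm{TV}^2/2.
$$
Put $g=(R_M-R_{M^\star})/V_{\max}$ and $\zeta=(r-R_{M^\star})/V_{\max}$, so that $Z_R=g^2-2g\zeta$. The variable $\zeta$ is centered and lies in an interval of length at most $1$. Hoeffding's lemma and $g^2\le1$ give
$$
\mathbb E[e^{-Z_R/2}\mid s,a]\le e^{-3g^2/8}\le1-g^2/4.
$$
Averaging over $\mu$ and applying Cauchy–Schwarz yields $\mathbb E[e^{-Z/4}]\le e^{-\varepsilon_M/8}$. Therefore
$$
\exp\Big(\tfrac18n\varepsilon_M-\tfrac14\big[\mathcal E_n(M)-\mathcal E_n(M^\star)\big]\Big)
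$$
is a nonnegative supermartingale started at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$,
$$
\mathcal E_n(M)-\mathcal E_n(M^\star)\ge n\varepsilon_M/2-\alpha\qquad\text{for all }n\text{ and }M.
$$
This gives $M^\star\in\mathcal M_n$. For $M\in\mathcal M_n$ the left side is at most $\alpha$, so $\varepsilon_M\le4\alpha/n$. ∎

### A.4 Proof of Main Theorems

**Proof of Theorem 1.** Call a round an *update* if it proceeds past step 1.

*The mixture is valid.* An entry arriving at time $t$ does not affect any $\Phi_b(\cdot,t)$. By Lemma 5 and induction, after each update the shares sum to one and are admissible at $t=\log T$. Every old entry with a positive share has $b_j>t$, and the new entry has deadline at least $t$. Hence $T\le L_j$ whenever $w_j>0$, and the probabilities $w_jT/L_j$ sum to at most one.

*Parts 2 and 3.* Fix $M\in\mathcal M_1\cap\dots\cap\mathcal M_n$. For each entry $j\le n$, write $\Delta_M(\sigma_j)=L_j(1+\rho_j)$. Since $M\in\mathcal M_j$,
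$$
0\le\rho_j\le W_j/L_j=(b_j-t_j)/e.
$$
The reference has zero gain, so the deployed mixture satisfies
$$
\Delta_M(\pi_n)=T\Big(1+\sum_jw_j\rho_j\Big)\ge T.\tag{7}
$$
This also holds before the first update, when $T=0$. After round $n$ we have $T\ge\max_\pi S_n(\pi)$, which proves part 2. By (3), for every $\pi\in\Pi$,
$$
\Delta_M(\pi_n)\ge L_n(\pi)-eW_n(\pi)\ge\Delta_M(\pi)-(1+e)W_n(\pi).
$$
This is part 3.

*Part 1.* Only updates change the policy. The first update raises the gain from $0$ to a positive number, by (7). Consider a later update from $(T,w)$ to $(T',w')$. Summing over old entries only, and using $T'>T$ and $\rho_j\ge0$, equation (7) gives
$$
\begin{aligned}
\Delta_M(\pi_n)-\Delta_M(\pi_{n-1})&\ge T'-T-T\sum_j(w_j-w_j')\rho_j\\
&\ge T'-T-\frac Te\sum_j(w_j-w_j')(b_j-t_j)\\
&\ge T'-T-T\log(T'/T)\ \ge\ 0.
\end{aligned}
$$
The last line uses Lemma 5 and $\log x\le x-1$. ∎

**Proof of Theorem 2.** On the event of Lemma 6, Theorem 1 applies to $M^\star$ for every $n$, which gives monotonicity. For the regret bound we may assume both coefficients are finite. By (5), every $M\in\mathcal M_n$ satisfies
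$$
|\Delta_M(\pi)-\Delta_{M^\star}(\pi)|\le\Big(\sqrt{C(\pi)}+\sqrt{C(\pi_{\rm ref})}\Big)\frac{V_{\max}}{1-\gamma}\sqrt{\frac{8\alpha}n}.
$$
The width $W_n(\pi)$ is at most twice this bound, and $2\sqrt8\,(1+e)<22$. ∎

**Proof of Theorem 3.** The log will reveal groups of actions with equal certified gain and shrinking widths. The learner has to keep moving to narrower groups, and it pays for every group it leaves.

*Parameters.* Fix $\lambda$ with $\max\{1,c-1\}<\lambda<e$. As $h\downarrow0$,
$$
h\sum_{i\ge0}(\lambda-e^{hi})_+\to\lambda\log\lambda-\lambda+1<1,\qquad h\sum_{i\ge1}e^{-hi}\to1.
$$
So we can fix $h>0$ with
$$
\sum_{i\ge0}(\lambda-e^{hi})_+\le\sum_{i\ge1}e^{-hi}.\tag{8}
$$
Let $B=\sum_{i\ge1}ie^{-hi}$. Choose $\eta\in(0,1/8)$ and positive integers $q,K$ such that
$$
c-1+1/q+\eta<\lambda(1-8\eta)-B/K.\tag{9}
$$
Put $u_k=\eta e^{-hk}$.

*Models.* Let $\gamma=0$. The initial state has a reference action, probes $1,\dots,K+1$, disjoint groups $G_1,\dots,G_K$ of $q$ actions each, and a final action $f$. A model $M_{\tau,v}$ is indexed by $\tau\in\{0,\dots,K+1\}$ and $v\in\{0,1\}^{G_1\cup\dots\cup G_K}$. It is deterministic:

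- An action $a\in G_k$ pays $1/2+u_kv_a$ if $k\le\tau$.
- The action $f$ pays $1/2+\eta u_K$ if $\tau=K+1$.
- All other rewards are zero.
- Probe $k$ leads to state $z_1$ if $k\le\tau$. All other transitions lead to $z_0$.

The behavior policy is uniform over the probes. The loss $\mathcal E_n$ is zero for models that agree with the log and infinite for the others. So for every $\alpha$, the version space is the set of models that agree with the log.

*Reduction to one sample path.* Let $\omega$ consist of the logged action sequence and the learner's random seed. Its law does not depend on the model. With probability $1/(K+1)!$, the probes first appear in their natural order, at times $n_1<\dots<n_{K+1}$. Take $\delta<1/(|\mathcal M|\,(K+1)!)$, and suppose a learner as in the statement exists. By a union bound, there is an $\omega$ with this order for which (4) holds in all models at once. Fix it.

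All models with $\tau\ge k$ produce the same log up to time $n_k$. They therefore lead to the same deployed action distribution $p_k$ and the same version space $\{M_{\tau,v}:\tau\ge k\}$. At time $n_k$, each action in $G_k$ has width $u_k$. At time $n_{K+1}$, the action $f$ has width zero. Write
$$
P_{k,j}=p_k(G_j),\qquad \ell_k=J_{M_{K+1,0}}(p_k).
$$

*Consequences of the regret bound.* The action $f$ is uniquely optimal in $M_{K+1,0}$. Hence $p_{K+1}$ is the point mass on $f$, and $\ell_{K+1}=1/2+\eta u_K$.

For $k\le K$, compare with an action of $G_k$ in the model $M_{k,0}$. This gives $\frac12\sum_{j\le k}P_{k,j}\ge\frac12-cu_k$. Since $c<4$,
$$
\sum_{j\le k}P_{k,j}\ge1-8\eta.\tag{10}
$$
Next choose $a\in G_k$ with $p_k(a)\le1/q$. Compare with $a$ in the model with $\tau=K+1$ and $v$ the indicator of $a$. This gives $\ell_k+u_k/q\ge1/2+u_k-cu_k$, so
$$
\ell_{K+1}-\ell_k\le(c-1+1/q+\eta)\,u_k.\tag{11}
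$$

*Consequences of monotonicity.* For $m\le K$, take $\tau=K+1$ and let $v$ equal one exactly on the groups with $P_{m,j}>P_{m+1,j}$. Monotonicity between times $n_m$ and $n_{m+1}$ in this model gives
$$
\ell_{m+1}-\ell_m\ge\sum_{j=1}^Ku_j\,(P_{m,j}-P_{m+1,j})_+.
$$
Sum over $m=k,\dots,K$. Since $P_{K+1,j}=0$, the total decrease of group $j$ is at least $\max_{k\le m\le K}P_{m,j}$. With $y_j=\max_{j\le m\le K}P_{m,j}$, we get
$$
\ell_{K+1}-\ell_k\ge\sum_{j\le k}u_jP_{k,j}+\sum_{k<j\le K}u_jy_j.\tag{12}
$$

*Averaging.* Combine (11) and (12) and divide by $u_k$. For $j\le k$, use $e^{h(k-j)}\ge\lambda-(\lambda-e^{h(k-j)})_+$ and $P_{k,j}\le y_j$. Together with (10), this gives
$$
c-1+1/q+\eta\ \ge\ \lambda(1-8\eta)-\sum_{j\le k}(\lambda-e^{h(k-j)})_+\,y_j+\sum_{k<j\le K}e^{-h(j-k)}y_j.
$$
Sum over $k=1,\dots,K$. By (8), the total coefficient of $y_j$ is
$$
\sum_{i=1}^{j-1}e^{-hi}-\sum_{i=0}^{K-j}(\lambda-e^{hi})_+\ \ge\ -\sum_{i\ge j}e^{-hi}.
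$$
Since $0\le y_j\le1$, these terms contribute at least $-B$ in total. Thus $c-1+1/q+\eta\ge\lambda(1-8\eta)-B/K$, contradicting (9).

*The case $c<1$ without monotonicity.* Use the same construction with $1/q<1-c$, and fix $\omega$ in the same way. Choose $a\in G_1$ with $p_1(a)\le1/q$. In the model with $\tau=1$ and $v$ the indicator of $a$, the regret to $a$ at time $n_1$ is at least $(1-1/q)u_1>c\,W_{n_1}(a)$. ∎

## B Proofs for Section 5

**Lemma 7.** *Suppose two instances generate the same law of the log. Suppose that in the first, every optimal policy starts with the same action $a$, and both that policy and $\pi_{\rm ref}$ have $C\le3$. Suppose that in the second, every policy starting with $a$ has return $\beta$. If there are finitely many initial actions, then a $\delta$-monotone consistent learner satisfies $\Pr[\sup_nJ(\pi_n)>\beta]\le\delta$ in the second instance.*

*Proof.* By consistency in the first instance, the probability that $\pi_n$ starts with $a$ tends to one in probability. The sequence $(\pi_n)$ has the same law in the second instance. There, $J(\pi_n)\to\beta$ in probability, and hence almost surely along a subsequence. On the event that the returns are nondecreasing, they are therefore almost surely all at most $\beta$. ∎

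**Proof of Theorem 4.** Let $x_n$ be the probability that $\pi_n$ starts with action $0$, and let $\Pr_0$ denote probability under $I_0$.

*(a) The family.* The states are the initial state $s_0$, a state $z$, and an absorbing state $\bot$ with one action and zero reward. The actions are $0,1,2$ at $s_0$ and $1,2$ at $z$. Both actions at $z$ lead to $\bot$. The behavior policy is uniform at $s_0$. Rewards are independent of next states.

In $I_0$, every action at $s_0$ leads to $\bot$. Actions $1$ and $2$ at $s_0$ pay Bernoulli rewards with mean $1/2$, and all other rewards are zero.

For $i,j\in\{1,2\}$, $\theta\in(0,1/2]$ and $v\in\{0,1\}$, the instance $I(i,j,\theta,v)$ differs from $I_0$ as follows:

- Action $i$ at $s_0$ leads to $z$ with probability $\theta$.
- Action $3-i$ at $s_0$ has mean reward $1/2+\epsilon$, where $\epsilon=\gamma\theta/32$.
- At $z$, action $j$ pays $v$, and the behavior policy plays $3-j$.

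The law of the log does not depend on $v$. For $v=0$, the unique optimal initial action is $3-i$. Both it and the reference have $\|d^\pi/\mu\|_\infty\le3$. So Lemma 7 applies to $I(i,j,\theta,1)$ with $\beta=1/2+\epsilon$.

*The bound.* Let $y_n^{ij}$ be the average of $\sigma(i\mid s_0)\,\sigma(j\mid z)$ over the components $\sigma$ of $\pi_n$. Then $\sum_{i,j}y_n^{ij}=1-x_n$. Let $E_{ij}$ be the event that some $n\le N$ has $x_n\le\gamma\theta/4$ and $y_n^{ij}\ge3/16$. For such an $n$, in $I(i,j,\theta,1)$,
$$
J(\pi_n)\ge\frac{1-x_n}2+\gamma\theta\,y_n^{ij}\ge\frac12+\frac{\gamma\theta}{16}>\beta.
$$
So $E_{ij}$ has probability at most $\delta$ in that instance.

Take any single sample that is possible under $I_0$. The ratio of its probability under $I(i,j,\theta,1)$ to its probability under $I_0$ is $1$, $1-\theta$, $1\pm2\epsilon$ or $1-(1-\gamma)\theta/3$. Each is at least $1-\theta$, so $\Pr_0(E_{ij})\le\delta(1-\theta)^{-N}$.

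If $x_n\le\gamma\theta/4$, then some $y_n^{ij}$ is at least $3/16$. Hence
$$
\Pr\nolimits_0\big[\exists n\le N:\ x_n\le\gamma\theta/4\big]\le4\delta\,(1-\theta)^{-N}.
$$
Letting $\theta\downarrow0$ and then $N\to\infty$ gives $\Pr_0[\exists n:x_n=0]\le4\delta$.

Now take $\theta=\log(1/\delta)/(4N)$. Then $(1-\theta)^{-N}\le e^{2\theta N}=\delta^{-1/2}$. The regret on $I_0$ is $x_N/2$, so it exceeds $\gamma\theta/8$ with probability at least $1-4\sqrt\delta$, as claimed.

The learner that chooses between actions $1$ and $2$ by empirical mean reward is consistent on this family and never plays action $0$. Here the instances with $v=1$ impose no requirement, because their optimal policies have $C=\infty$.

*(b) The family.* There is one state and $\gamma=0$. Instances are indexed by $\theta\in[-1/8,1/8]$ and $v\in\{0,1\}$. The behavior policy always plays action $0$, whose reward is Bernoulli with mean $1/4+\theta$. For $\theta\ge0$,
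$$
R(1)=1/2+v|\theta|,\qquad R(2)=1/2+|\theta|/4.
$$
For $\theta<0$ the two actions exchange roles. The instance $I_0$ has $\theta=0$.

Suppose $v=0$ and $\theta\ge0$. In any other model $(\theta',v')$, the reward of action $2$ differs from its true value by at most $|\theta-\theta'|$. The mean of action $0$ differs by exactly that amount. So action $2$ and the reference both have $C\le1$. The case $\theta<0$ is symmetric. For $\theta\ne0$, Lemma 7 therefore applies to the instance $(\theta,1)$ with $\beta=1/2+|\theta|/4$.

*The bound.* Take $\theta=\sqrt{\log(1/\delta)/(20N)}\le1/8$. Let $E_+$ be the event that $x_N\le\theta/4$ and $\pi_N(1)\ge\pi_N(2)$. Define $E_-$ with the actions exchanged. On $E_\pm$, in the instance $(\pm\theta,1)$,
$$
J(\pi_N)\ge(1-x_N)\Big(\frac12+\frac{5\theta}8\Big)\ge\frac12+\frac{3\theta}8>\beta.
$$
So $E_\pm$ has probability at most $\delta$ there.

With $p=1/4\pm\theta$, the likelihood ratio of $I_0$ to this instance over $N$ samples has second moment
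$$
\Big(1+\frac{\theta^2}{p(1-p)}\Big)^N\le e^{10N\theta^2}.
$$
By Cauchy–Schwarz, $\Pr_0(E_\pm)\le\sqrt\delta\,e^{5N\theta^2}=\delta^{1/4}$. With probability at least $1-2\delta^{1/4}$, the regret $x_N/4$ therefore exceeds $\theta/16$. The claim follows from $16\sqrt{20}<72$.

Finally, consider the learner that plays action $2$ when the empirical mean exceeds $1/4$, and action $1$ otherwise. It never plays action $0$. It is consistent, since the instances with $v=1$ and $\theta\neq0$ have an optimal action with $C=\infty$. ∎

## C Related Work

**Pessimism and safe improvement.** Pessimistic methods compete with covered policies under a range of assumptions (Jin et al., 2021; Xie et al., 2021; Uehara and Sun, 2022; Liu et al., 2026). Petrik et al. (2016) proposed maximizing the worst-case improvement over a baseline across a set of models. Laroche et al. (2019) and Cheng et al. (2022) give improvement guarantees relative to the behavior policy. The closest work is Bhardwaj et al. (2023), from which we take the version space, the concentrability coefficient and the notion of a fixed point. These guarantees concern one dataset and one deployment.

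Thomas et al. (2015) consider repeated high-confidence improvement, and Kakade and Langford (2002) improve monotonically through mixtures. In both, deployed policies generate new data. Karampatziakis et al. (2021) and Wang (2026) study sequential certification from logs. Our question is which certified improvements to take so that later ones remain possible.

**Monotone learning.** Loog et al. (2019) showed that empirical risk minimization can get worse with more data. Viering et al. (2019) and Mhammedi (2021) obtain high-probability monotonicity by testing before switching, and Mhammedi's method retains fast rates. Our definition is the policy analogue of his. Bousquet et al. (2022) obtain monotonicity in expectation for classification. In these settings every sample reveals the loss of every hypothesis, so the incumbent can be evaluated to any accuracy. Theorem 1 needs no such assumption. Theorem 4 shows that without it, both test-and-switch and fast rates can fail.

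**Online algorithms and economics.** The optimal randomized ratio for online bidding is $e$ (Chrobak et al., 2008). Inequalities (10)–(12) form a time-reversed fractional bidding problem, and our averaging step is a dual argument in the spirit of their lower bound. The upper bound must also handle certified gains and widths that vary arbitrarily, which is the role of Lemma 5. Paying to revoke earlier choices also appears in the buyback problem (Ashwinkumar and Kleinberg, 2009). Leaving a status quo only for an option that dominates it is Bewley's (2002) inertia assumption. The name *ratchet effect* comes from economics, where an agent holds back because current performance sets future targets (Weitzman, 1980).
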